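\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Regret Analysis of Online Lasso\\ under a Perturbed Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sparse linear contextual bandits whose adversarial contexts receive
small random perturbations. \citet{liu} state that the greedy online Lasso has
regret $\mathcal{O}(\sqrt{kT\log d})$ in this model, where $k$ is the sparsity,
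$d$ the dimension and $T$ the horizon. We give a short, self-contained proof.
One argument, using only scalar inequalities and a finite union bound, replaces
the random matrix theorems behind both the low and the high dimensional case.
It covers adaptive adversaries and the bias caused by greedy selection, which
the original analysis omits. This bias makes the constants depend on the number
of arms, and two examples show that the dependence cannot be removed.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner repeatedly picks one of $m$ feature
vectors and observes a noisy linear reward. The model is widely used for
personalized decisions such as news recommendation \citep{li}. When few features
matter, it is natural to estimate the parameter by the Lasso. The difficulty is
that Lasso error bounds need a restricted eigenvalue (RE) condition
\citep{bickel}, and data collected by a bandit algorithm need not satisfy it.

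\citet{liu} address this with the perturbed adversary of \citet{kannan}. Their
main theorem bounds the regret of the greedy online Lasso by
$\mathcal{O}(\sqrt{kT\log d})$, under censored Gaussian perturbations when $d<T$
and under Gaussian perturbations when $d\gg T$. In this paper we prove both
cases from one observation: a linear function of the pulled context is not too
likely to be near zero.

Our analysis differs from theirs in three ways. (1) They use the matrix Chernoff
inequality \citep{tropp} and an exact formula for a censored variance in one
case, and the RE theorem for Gaussian designs \citep{raskutti} in the other. We
need none of these. One three-step argument gives both eigenvalue bounds.
(2) They apply those theorems as if the pulled perturbations were independent
and kept their original law, although the learner sees them before choosing.
They also bound a cross term for a fixed direction and then use it for the
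random Lasso error. Our proof works with the actual law of the pulled context
and is uniform over directions. (3) Their explicit constants do not involve $m$,
and in that literal form the bound is false (Proposition~\ref{prop:arms}). For
every fixed $m$ we obtain their bound up to constant factors, including the
exploration length, with no extra logarithm in $T$ or $d$.

Several ingredients come from earlier work. \citet{kannan} view greedy selection
as a one-sided truncation of a Gaussian. \citet{sivakumar} bound the resulting
loss in second moment by a factor $\log m$, and analyze an episodic,
preconditioned algorithm using generic chaining. Our Lemma~\ref{lem:high} adapts
the proof of Nazarov's inequality \citep{nazarov,cck}. Maurey's sampling argument
was applied to RE conditions by \citet{oliveira} and, together with a small-ball
condition, by \citet{lecue}. Small-ball conditions are used for sparse bandits
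with i.i.d.\ contexts by \citet{ren} and \citet{chakraborty}. The usual route
first proves a uniform bound over all sparse vectors, by nets, VC theory or
PAC-Bayes. We skip that stage and take a union bound over Maurey's averages
themselves. We handle the adversary's part of the context by the Widrow--Hoff
loss bound of \citet{clw}, in the spirit of the passage from regret bounds to
martingale inequalities in \citet{rakhlin}. Each of these arguments is proved
below in the form we need.

\section{Model and Methodology}

The unknown parameter $\theta^*\in\Real^d$ has support $S$, with $|S|=k\ge1$. We
normalize $\|\theta^*\|_2\le1$, as \citet{liu} do implicitly. At round $t$, arm
$i\in[m]$ has context $x_i^t$ and reward $r_i^t=\ip{x_i^t}{\theta^*}+\eta^t$,
where $\eta^t\sim\mathcal{N}(0,\sigma^2)$ is independent of the past and of the
current contexts. A learner who pulls $a_1,\dots,a_T$ has regret
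\[
  \mathcal{R}(T)=\sum_{t=1}^T\max_{i\in[m]}\ip{x_i^t-x_{a_t}^t}{\theta^*}.
\]

\begin{definition}[Perturbed Adversary, \citealp{kannan}]
At round $t$ the adversary chooses $\mu_1^t,\dots,\mu_m^t$ knowing the past.
Fresh independent vectors $e_1^t,\dots,e_m^t\sim\mathcal{N}(0,\Sigma)$ are then
drawn. The learner sees $x_i^t=\mu_i^t+e_i^t$, or the censored version of this
vector described in Section~\ref{sec:low}.
\end{definition}

Let $\F_{t-1}$ contain the first $t-1$ rounds and $\mu_1^t,\dots,\mu_m^t$, and
write $\Pp_t,\E_t$ for conditioning on $\F_{t-1}$. For the pulled arm put
$x_t=x_{a_t}^t$, $\mu_t=\mu_{a_t}^t$ and $\xi_t=x_t-\mu_t$. The matrix $X_t$ has
columns $x_1,\dots,x_t$, and $Y_t$ lists their rewards. We write $v(j)$ for a
coordinate of $v$, fix $\delta\in(0,1)$, and set
\[
  \|v\|_\Sigma^2=v^\top\Sigma v,\qquad q(\Sigma)=\max_j\Sigma_{jj},\qquad
  L=\log\frac{2d}{\delta},\qquad K=4\log(3m).
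\]
Algorithm~\ref{alg} is that of \citet{liu}. The scale $R$ of the contexts is
specified below.

\begin{algorithm}[ht]
\caption{Online Lasso}\label{alg}
Start from any $\theta^1\in\Real^d$.\\
\For{$t=1,\dots,T$}{
  Pull $a_t=\arg\max_i\ip{x_i^t}{\theta^t}$, with ties going to the lowest index.\\
  With $\lambda^t=2\sigma R\sqrt{2tL}$, take any
  $\theta^{t+1}\in\arg\min_\theta\|Y_t-X_t^\top\theta\|_2^2+\lambda^t\|\theta\|_1$.
}
\end{algorithm}

The exploration supplied by the perturbation is captured by the following
property of the pulled arm.

\begin{definition}[Small-Ball Condition]
The condition holds with constants $(p,\kappa)$ if, for every $t$, every
$w\in\Real^d$ and every $\F_{t-1}$-measurable $u\in\Real^d$,
\[
  \Pp_t\big(|\ip{\mu_t}{u}+\ip{\xi_t}{w}|\ge\kappa\|w\|_\Sigma\big)\ge p .
\]
\end{definition}

In each of the two cases we verify this condition. We also name a set of
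directions $\mathcal{V}$ and numbers $\gamma,n>0$ such that
\begin{equation}\label{eq:V}
  \|v\|_\Sigma\ge\gamma\|v\|_2\quad\text{and}\quad\|v\|_1^2\le n\|v\|_2^2
  \qquad\text{for all }v\in\mathcal{V}.
\end{equation}
All proofs are in the appendix.

\subsection{Low Dimensional Case}\label{sec:low}

Here $\Sigma=\sigma_1^2I$, the adversary obeys $|\mu_i^t(j)|\le q_j$, and
$x_i^t(j)$ is $\mu_i^t(j)+e_i^t(j)$ clipped to $[-q_j,q_j]$. Contexts have norm
at most $R$, that is, $\sum_jq_j^2\le R^2$. As in the censored variance lemma of
\citet{liu}, we assume $q_j\ge\sigma_1>0$. No relation between $d$ and $T$ is
needed. In \eqref{eq:V} we take $\mathcal{V}=\Real^d$, $\gamma=\sigma_1$ and
$n=d$.

\begin{lemma}\label{lem:low}
In the low dimensional case, the small-ball condition holds with $p=5000^{-m}$
and $\kappa=1/8$.
\end{lemma}

\subsection{High Dimensional Case}

Here $d\ge T$ and there is no censoring. The covariance may be singular. We only
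assume $\|v\|_\Sigma\ge\gamma\|v\|_2$ on the cone
\[
  \mathcal{V}=\mathcal{C}(S;3)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\},
\]
so \eqref{eq:V} holds with $n=16k$. \citet{liu} continue to use $R$ as a bound
on $\|x_i^t\|_2$, but a Gaussian vector has no almost sure bound. We require
instead
\begin{equation}\label{eq:R}
  16\big(\|\mu_i^t\|_2^2+K\lambda_{\max}(\Sigma)\big)\le R^2
  \qquad\text{for all }i,t .
\end{equation}
Up to an absolute factor in $R$, and hence in $\lambda^t$, this is the weaker
requirement. Indeed, if all $m$ contexts of a round have norm at most $R_0$ with
probability $3/4$, then projecting on $\mu_i^t$ and on a top eigenvector of
$\Sigma$ gives \eqref{eq:R} with $R=\mathcal{O}(R_0)$. Condition \eqref{eq:R}
also allows $R$ to stay bounded as $d$ grows when $\Sigma=\sigma_1^2I$.

\begin{lemma}\label{lem:high}
In the high dimensional case, the small-ball condition holds with $p=1/2$ and
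$\kappa=1/(4\sqrt K)$.
\end{lemma}

The next theorem gives the RE condition here, and the minimum eigenvalue bound
in the low dimensional case. Define
\[
  C=\frac{p\kappa^2\gamma^2}{32},\qquad
  N=\Big\lceil\frac{4Kq(\Sigma)n}{C}\Big\rceil,\qquad
  t_0=\Big\lceil\frac{R^2}{C}+\frac4p\Big(N\log 2d+\log\frac6\delta\Big)\Big\rceil .
\]

\begin{theorem}\label{thm:re}
In either case, with probability at least $1-\delta/3$,
\[
  \|X_t^\top v\|_2^2\ge Ct\|v\|_2^2
  \qquad\text{for all }v\in\mathcal{V}\text{ and }t_0\le t\le T .
\]
\end{theorem}

Let us see how the perturbation sets the exploration length. In the high
dimensional case,
\[
  C=\frac{\gamma^2}{1024K},\qquad
  t_0=\mathcal{O}\Big(K^2\,\frac{q(\Sigma)}{\gamma^2}\,k\log 2d
      +K\frac{R^2}{\gamma^2}+\log\frac1\delta\Big).
\]
\citet{liu} have $C\le\gamma^2/64$ and, for a failure probability of at least
$T^{-a}$, a length of order
$q(\Sigma)\gamma^{-2}k\log d+aR^2\lambda_{\max}(\Sigma)\gamma^{-4}\log T$.
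In the low dimensional case $d\le R^2/\sigma_1^2$, so
\[
  C=e^{-\mathcal{O}(m)}\sigma_1^2,\qquad
  t_0\le e^{\mathcal{O}(m)}\Big(\frac{R^2}{\sigma_1^2}\log 2d+\log\frac1\delta\Big).
\]
They have $C\le\sigma_1^2$ and, for failure probability $1/T$, a length of order
$R^2\sigma_1^{-2}\log(dT)$. Thus, for fixed $m$ and at the same confidence, our
values are at least as good as theirs up to constant factors.

\section{Regret Analysis}

The standard Lasso argument \citep{bickel} turns Theorem~\ref{thm:re} into a
recovery guarantee. We state it for the sum of the errors. This is all that the
regret requires, and it avoids a factor $\sqrt{\log T}$ when $T$ is much larger
than $d$.

\begin{lemma}\label{lem:rec}
In either case, with probability at least $1-5\delta/6$,
\[
  \sum_{t=t_0}^T\|\theta^{t+1}-\theta^*\|_2\le\frac{6\sigma R}{C}\sqrt{2kTL}.
\]
\end{lemma}

The main theorem follows.\footnote{The corresponding display in \citet{liu}
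prints $(\log 2d)/\delta$. Their derivation shows that $\log(2d/\delta)$ is
meant.}

\begin{theorem}\label{thm:regret}
Let $T_e=2t_0$. In either case, with probability at least $1-\delta$,
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
  \mathcal{R}(T)\le
  2R\left(T_e+\frac{6\sigma R}{C}\sqrt{2kT\log\frac{2d}{\delta}}\right).
\end{equation}
On the same event $\mathcal{R}(T)=\mathcal{O}(\sqrt{kT\log 2d})$, with a constant
depending only on $m,R,\sigma,\gamma$ and $\delta$.
\end{theorem}

Our $1/C$ is exponential in $m$ under censoring and logarithmic in $m$ without
it. The following proposition shows that both kinds of growth are necessary. It
plays no part in the proof of Theorem~\ref{thm:regret}.

\begin{proposition}\label{prop:arms}
Let $\delta=1/2$. For suitable initial estimates $\theta^1$ the following hold.
\begin{enumerate}
\item[(a)] There is a low dimensional instance, with all parameters but $m$ and
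$T$ fixed, in which $\Pp(\mathcal{R}(T)\ge T/5)\ge3/4$ for all large $m$ and
$T=\lfloor e^{m/20}\rfloor$. Here the algorithm takes the Lasso solution of
least Euclidean norm.
\item[(b)] For each $m\ge3$ there are high dimensional instances with
$T\to\infty$, $d=T^2$, $k=1$, $\gamma=1/16$, $\lambda_{\max}(\Sigma)\le2$ and
$R=T^{1/3}$ for which a guarantee \eqref{eq:main} with $T_e=o(T)$ forces
$C=\mathcal{O}(1/\log m)$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The $\mathcal{O}(\sqrt{kT\log d})$ regret of online Lasso under a perturbed
adversary follows from a one-dimensional small-ball estimate for the pulled
context. The same short argument converts this estimate into an eigenvalue bound
in low and in high dimension. Our example for the factor $\log m$ has a singular
covariance. We leave open whether that factor can be removed from the regret
under uncensored isotropic perturbations.

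\appendix
\section*{Appendix}

We often use Jensen's inequality in this form: if $\E e^U\le e$, then
$\E e^{cU}\le e^c$ for $c\in[0,1]$. The first fact is the maximal inequality for
the nonnegative supermartingale $\exp(\sum_{s\le t}U_s)$.

\begin{fact}[Ville's inequality]\label{fact:ville}
If $U_s$ is $\F_s$-measurable and $\E_se^{U_s}\le1$ for all $s$, then with
probability at least $1-\beta$ we have $\sum_{s\le t}U_s\le\log(1/\beta)$ for
all $t$.
\end{fact}

\begin{fact}\label{fact:mgf}
Let $v$ be an $\F_{t-1}$-measurable unit vector and $M=\max_i|\ip{x_i^t}{v}|$.
In both cases,
\[
  \E_t\exp\frac{\xi_t(j)^2}{Kq(\Sigma)}\le e
  \qquad\text{and}\qquad \E_t\exp\frac{M^2}{R^2}\le e .
\]
In the high dimensional case, moreover, $\E_t\exp(8M^2/R^2)\le e$.
\end{fact}

\begin{proof}
Centered Gaussians $g_1,\dots,g_m$ of variance at most $1$ satisfy
$\E\exp(\max_ig_i^2/4)\le\sqrt2\,m$. By Jensen's inequality,
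$\E\exp(\max_ig_i^2/K)\le e$. The first bound follows because
$|\xi_t(j)|\le\max_i|e_i^t(j)|$, with or without clipping. In the low
dimensional case $M\le R$. In the high dimensional case put
$g_i=\ip{e_i^t}{v}/\sqrt{\lambda_{\max}(\Sigma)}$ and
$c=16K\lambda_{\max}(\Sigma)/R^2\le1$. Then \eqref{eq:R} gives
$8M^2/R^2\le1-c+c\max_ig_i^2/K$, and Jensen's inequality applies again.
\end{proof}

Below, $\phi$ and $\bar\Phi$ are the standard normal density and upper tail. The
small-ball condition is homogeneous in $(u,w)$ and is trivial when
$\|w\|_\Sigma=0$. In the next two proofs we therefore take $\|w\|_\Sigma=1$, and
we condition on $\F_{t-1}$.

\subsection*{Proof of Lemma~\ref{lem:low}}

Let $x$ be the context of one arm, with unperturbed value $\mu$ and perturbation
$e$. Let $x'$ be built from $\mu$ and an independent copy $e'$. The differences
$D_j=x(j)-x'(j)$ are independent and symmetric, and $|D_j|\le|e(j)-e'(j)|$.
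Expanding the fourth power of $D=\sum_jw(j)D_j$ therefore gives
$\E D^4\le\E\ip{e-e'}{w}^4=12$.

Suppose $\mu(j)\le0$, the other sign being symmetric. Since $q_j\ge\sigma_1$, we
have $D_j\ge\sigma_1$ whenever $e(j)\ge\sigma_1$ and $e'(j)\le0$. Hence
$\Pp(|D_j|\ge\sigma_1)\ge\bar\Phi(1)>1/7$, and $\E D^2\ge1/7$. By the
Paley--Zygmund inequality,
\[
  \Pp\big(|D|\ge\tfrac14\big)\ge\Pp\big(D^2\ge\tfrac12\E D^2\big)
  \ge\frac{(\E D^2)^2}{4\,\E D^4}\ge\frac1{2352}.
\]
If $|D|\ge1/4$, then $|\ip{\mu}{u}+\ip{y-\mu}{w}|\ge1/8$ for $y=x$ or for $y=x'$.
So this inequality holds for $y=x$ with probability at least $1/5000$. By
independence, with probability at least $5000^{-m}$ it holds for every arm, and
in particular for the pulled one. \qed

\subsection*{Proof of Lemma~\ref{lem:high}}

Fix an arm $i$. The standard normal variable $g=\ip{e_i^t}{w}$ is independent of
$e_i^t-g\Sigma w$ and of the other arms. Condition on these. The score
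$\ip{x_i^t}{\theta^t}$ is affine in $g$, so arm $i$ is pulled exactly when $g$
lies in a certain half-line $H$, possibly $\emptyset$ or $\Real$.

If $z\in H$, then $H$ contains $[|z|,\infty)$ or $(-\infty,-|z|]$. The Mills
ratio bound then gives $\Pp(g\in H)\ge\bar\Phi(|z|)\ge\phi(z)/(1+|z|)$. Put
$\tau=\sqrt{2\log m}$. Treating $|z|\le\tau$ and $|z|>\tau$ separately, we get
\[
  \phi(z)\le(1+\tau)\,\Pp(g\in H)+\phi(\tau)\qquad\text{for all }z\in H .
\]
Integrate over the points of $H$ within distance $\kappa$ of $-\ip{\mu_i^t}{u}$,
and remove the extra conditioning:
\[
  \Pp_t\big(a_t=i,\ |\ip{\mu_t}{u}+\ip{\xi_t}{w}|<\kappa\big)
  \le2\kappa\big((1+\tau)\,\Pp_t(a_t=i)+\phi(\tau)\big).
\]
Since $m\phi(\tau)<0.4$ and $(1.4+\tau)^2\le4+4\log m\le K$, the sum over $i$ is
at most $2\kappa\sqrt K=1/2$. \qed

\subsection*{Proof of Theorem~\ref{thm:re}}

\emph{Step 1: a finite union bound.}
Let $\mathcal{W}$ be the set of averages of $N$ signed coordinate vectors, with
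repetitions allowed, so $|\mathcal{W}|\le(2d)^N$. For each $w\in\mathcal{W}$
define the Widrow--Hoff sequence
\[
  u_1=0,\qquad \ell_s=\ip{\mu_s}{u_s}+\ip{\xi_s}{w},\qquad
  u_{s+1}=u_s-\ell_s\mu_s/R^2 .
\]
Let $I_s$ be the indicator of $|\ell_s|\ge\kappa\|w\|_\Sigma$. As $u_s$ is
$\F_{s-1}$-measurable, the small-ball condition gives
$\E_se^{-I_s}\le1-p/2\le e^{-p/2}$. Apply Fact~\ref{fact:ville} to $p/2-I_s$ for
each $w$, with $\beta=\delta/(6|\mathcal{W}|)$. By Fact~\ref{fact:mgf} it also
applies to $\xi_s(j)^2/(Kq(\Sigma))-1$ for each $j$, with $\beta=\delta/(6d)$. By
the choice of $t_0$, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:event}
  \sum_{s\le t}I_s\ge\frac{pt}{4}\quad\text{and}\quad
  \sum_{s\le t}\xi_s(j)^2\le2Kq(\Sigma)t
  \qquad\text{for all }w\in\mathcal{W},\ j\in[d],\ t\ge t_0 .
\end{equation}
Fix data satisfying \eqref{eq:event}, a time $t\ge t_0$, and $v\in\mathcal{V}$
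scaled so that $\|v\|_1=1$.

\medskip\noindent\emph{Step 2: replace $u_s$ by $v$.}
Let $h_s=\ip{\mu_s}{v}+\ip{\xi_s}{w}$. Since $\ip{\mu_s}{u_s-v}=\ell_s-h_s$ and
$\|\mu_s\|_2\le R$,
\[
  R^2\big(\|u_{s+1}-v\|_2^2-\|u_s-v\|_2^2\big)
  \le-2\ell_s(\ell_s-h_s)+\ell_s^2\le2h_s^2-\tfrac12\ell_s^2 .
\]
Summing over $s$ and using \eqref{eq:event}, we obtain for every
$w\in\mathcal{W}$
\begin{equation}\label{eq:wh}
  \frac{p\kappa^2t}{4}\|w\|_\Sigma^2\le\sum_{s\le t}\ell_s^2
  \le4\sum_{s\le t}h_s^2+2R^2\|v\|_2^2 .
\end{equation}

\medskip\noindent\emph{Step 3: replace $w$ by $v$.}
Following Maurey, let $w\in\mathcal{W}$ be the average of $N$ independent
vectors, each equal with probability $|v(j)|$ to the $j$-th coordinate vector
times the sign of $v(j)$. Then $\E_ww=v$. Therefore
$\E_w\|w\|_\Sigma^2\ge\|v\|_\Sigma^2\ge\gamma^2\|v\|_2^2$, and
\[
  \E_wh_s^2=\ip{x_s}{v}^2+\operatorname{Var}_w\ip{\xi_s}{w}
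  \le\ip{x_s}{v}^2+\frac1N\sum_j|v(j)|\,\xi_s(j)^2 .
\]
Average \eqref{eq:wh} over $w$ and use the second part of \eqref{eq:event}:
\[
  8Ct\|v\|_2^2\le4\|X_t^\top v\|_2^2+\frac{8Kq(\Sigma)t}{N}+2R^2\|v\|_2^2 .
\]
Since $1\le n\|v\|_2^2$, the choices of $N$ and $t_0$ make each of the last two
terms at most $2Ct\|v\|_2^2$. \qed

\subsection*{Proof of Lemma~\ref{lem:rec}}

Put $\Delta=\theta^{t+1}-\theta^*$ and $Z_t=\sum_{s\le t}\eta^sx_s$. By
optimality, $2(Z_t-X_tX_t^\top\Delta)$ is a subgradient of $\lambda^t\|\cdot\|_1$
at $\theta^{t+1}$. Pairing it with $\Delta$ gives
\begin{equation}\label{eq:basic}
  2\|X_t^\top\Delta\|_2^2-2\ip{Z_t}{\Delta}
  \le\lambda^t\big(\|\theta^*\|_1-\|\theta^{t+1}\|_1\big)
  \le\lambda^t\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
\end{equation}
In each case we intersect the event of Theorem~\ref{thm:re} with a noise event
of probability at least $1-\delta/2$. We use
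$\|\Delta_S\|_1\le\sqrt k\|\Delta\|_2$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

\medskip\noindent\emph{High dimensional case.}
Fix $j$ and $t\ge t_0\ge2L$, and let $a=\pm4\sqrt{2L/t}/(\sigma R)$. By
Fact~\ref{fact:mgf},
\[
  \E_se^{a\eta^sx_s(j)}
  =\E_s\exp\Big(\frac{2L}{t}\cdot\frac{8x_s(j)^2}{R^2}\Big)\le e^{2L/t},
  \qquad\text{so}\qquad \E e^{aZ_t(j)}\le e^{2L}.
\]
As $|a|\lambda^t/4=4L$, Markov's inequality gives
$\Pp(|Z_t(j)|>\lambda^t/4)\le2e^{-2L}\le\delta/(2d^2)$. There are at most $d^2$
pairs $(t,j)$. So with probability at least $1-\delta/2$ we have
$\|Z_t\|_\infty\le\lambda^t/4$ for all $t_0\le t\le T$. Then \eqref{eq:basic}
yields
\[
  4\|X_t^\top\Delta\|_2^2\le\lambda^t\big(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big).
\]
Thus $\Delta\in\mathcal{V}$, and Theorem~\ref{thm:re} gives
$\|\Delta\|_2\le3\lambda^t\sqrt k/(4Ct)$. The sum over $t$ is at most
$3\sigma R\sqrt{2kTL}/C$.

\medskip\noindent\emph{Low dimensional case.}
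Now $\mathcal{V}=\Real^d$, so \eqref{eq:basic} and Theorem~\ref{thm:re} directly
give
\[
  C\|\Delta\|_2\le\|Z_t\|_2/t+\sigma R\sqrt{2kL/t}.
\]
It suffices to show that $B=\sum_{t\le T}\|Z_t\|_2/t$ is at most
$4\sigma R\sqrt{2TL}$. From $|x_s(j)|\le q_j$ we get
$\E e^{aZ_t(j)}\le e^{a^2\sigma^2q_j^2t/2}$ for all real $a$. Averaging over
$a\sim\mathcal{N}(0,1/(2\sigma^2q_j^2t))$ shows that
$Q_{tj}=Z_t(j)^2/(4\sigma^2q_j^2t)$ satisfies $\E e^{Q_{tj}}\le\sqrt2$. By
Cauchy--Schwarz, $B^2\le2\sqrt T\sum_{t\le T}t^{-3/2}\|Z_t\|_2^2$, that is,
\[
  \frac{B^2}{16\sigma^2R^2T}\le
  \sum_{t\le T}\sum_j\frac{1}{2\sqrt{tT}}\cdot\frac{q_j^2}{R^2}\cdot Q_{tj}.
\]
The weights sum to at most $1$, so convexity gives
$\E\exp(B^2/(16\sigma^2R^2T))\le\sqrt2$. Hence
$\Pp(B>4\sigma R\sqrt{2TL})\le\sqrt2\,e^{-2L}\le\delta/2$. \qed

\subsection*{Proof of Theorem~\ref{thm:regret}}

Let $x_t^*$ be the best context of round $t$. Because the learner is greedy, the
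regret of that round satisfies
\[
  \rho_t=\ip{x_t^*-x_t}{\theta^*}\le\ip{x_t^*-x_t}{\theta^*-\theta^t}.
\]
Write the shorter of $\theta^*$ and $\theta^*-\theta^t$ as $\epsilon_tv$, with
$\|v\|_2=1$ and $0\le\epsilon_t\le1$. Both $\epsilon_t$ and $v$ are
$\F_{t-1}$-measurable. With $M$ as in Fact~\ref{fact:mgf}, we have
$\rho_t\le2\epsilon_tM\le R\epsilon_t(1+M^2/R^2)$, so
$\E_t\exp(\rho_t/(2R)-\epsilon_t)\le1$. By Fact~\ref{fact:ville} and
Lemma~\ref{lem:rec}, with probability at least $1-\delta$,
\[
  \frac{\mathcal{R}(T)}{2R}\le\log\frac6\delta+\sum_{t\le T}\epsilon_t
  \le\log\frac6\delta+\min(T,t_0)+\frac{6\sigma R}{C}\sqrt{2kTL}.
\]
Since $\log(6/\delta)\le t_0$, this proves \eqref{eq:main}. For fixed
$m,R,\gamma,\delta$ we have $t_0=\mathcal{O}(k\log2d)$, because
$q(\Sigma)\le R^2$ and $n\le\max(16k,R^2/\gamma^2)$. The last claim now follows
from $\min(T,t_0)\le\sqrt{Tt_0}$. \qed

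\subsection*{Proof of Proposition~\ref{prop:arms}}

(a) Take $d=2$, $q_1=q_2=\sigma_1=1$, $R=\sqrt2$, $\theta^*=(4/5,-1/5)$ and
$\theta^1=\mu_i^t=(1,1)$. A context equals $(1,1)$ with probability $1/4$. It has
$x(1)=1$ and $x(2)\le0$ with probability $\bar\Phi(1)/2>1/13$. So both kinds of
context occur in every round, except with probability at most
$2Te^{-m/13}=o(1)$. By the strong law of large numbers, a small enough constant
$\sigma$ ensures that, with probability at least $0.9$,
\[
  b_t=\frac35+\frac1t\sum_{s\le t}\eta^s-\frac{\lambda^t}{2t}>0
  \qquad\text{for all }t .
\]
If the first $t$ pulled contexts are $(1,1)$, the Lasso solution of least norm
is $(b_t/2,b_t/2)$, and $(1,1)$ is pulled again. Every round then costs at least
$4/5-3/5=1/5$.

\medskip\noindent
(b) Fix $m$ and let $T\to\infty$. Only two coordinates are used. The others
vanish in all contexts, and hence in all Lasso solutions. Take $\theta^*=(1,0)$,
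$\theta^1=(0,1)$ and $\Sigma=ff^\top$ with $f=(1,1/4)$, so that $e_i^t=g_i^tf$
for standard normal $g_i^t$. On $\mathcal{C}(S;3)$ we have
$|\ip{f}{v}|\ge|v(1)|/4\ge\|v\|_2/16$.

Let $\nu$ and $\varepsilon$ be the mean and variance of the maximum of $m-1$
independent standard normals. It is classical that
$\varepsilon=\mathcal{O}(1/\log m)$; see \citet{chatterjee}. With $A=T^{0.3}$ set
\[
  \mu_i^t=(A,2A)-\nu f\quad(i<m),\qquad \mu_m^t=(R/5,0),
\]
and choose $\sigma$ so that $\lambda^t=200\,\varepsilon\sqrt{tT}$. Condition
\eqref{eq:R} holds for large $T$.

Put $\zeta_s=\max_{i<m}g_i^s-\nu$. Consider the design whose first $t$ columns
are $(A,2A)+\zeta_sf$, and call its rows $U$ and $V$, so that
$U=V/2+7\zeta/8$. By Gaussian tail bounds and the strong law, with probability
tending to one the following hold for all $t\le T$:
\begin{itemize}
\item $|g_i^t|\le\log T$ for every $i$;
\item $\|\zeta\|_2^2=\sum_{s\le t}\zeta_s^2\le2\varepsilon\sqrt{tT}=\lambda^t/100$;
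\item the inner products of $U$, $V$ and $\zeta$ with $\eta=(\eta^s)_{s\le t}$
are $\mathcal{O}(\sigma A\sqrt{t\log T})=o(\lambda^t)$.
\end{itemize}
On this event we show by induction that each $\theta^t$ is a positive multiple
of $(0,1)$. If this is true up to time $t$, the learner has collected exactly
the design above. The first inequality of \eqref{eq:basic}, with
$\|Z_t\|_\infty\le\lambda^t/2$, gives $\|X_t^\top\Delta\|_2^2\le\lambda^t$. So
the residual $y=\eta-X_t^\top\Delta$ satisfies
$|\ip{\zeta}{y}|\le(0.1+o(1))\lambda^t$. Optimality gives
$2|\ip{V}{y}|\le\lambda^t$, and therefore
\[
  2|\ip{U}{y}|\le\big(\tfrac12+\tfrac{7}{40}+o(1)\big)\lambda^t<\lambda^t .
\]
This forces $\theta^{t+1}(1)=0$. Finally $2\ip{V}{Y_t}\ge A^2t>\lambda^t$, so
$\theta^{t+1}(2)>0$, which completes the induction.

Arm $m$ is thus never pulled, and each round costs at least
$R/5-A-\mathcal{O}(\log T)\ge R/6$. The right side of \eqref{eq:main} equals
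$2RT_e+1200\,\varepsilon RT/C$. With $T_e=o(T)$, it can reach $RT/6$ only if
$C\le(7200+o(1))\,\varepsilon$. \qed

\end{document}
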